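# Second-Order Convergence of a Randomized SQP-Type Method for Nonlinear Semidefinite Programming without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

We study the line search SQP-type method for nonlinear semidefinite programming when its positive definite matrix is occasionally replaced by a suitably scaled random one. Let the data be analytic or semialgebraic, with bounded continuous second derivatives. We prove that, almost surely, a nondegenerate limit of an infinite run satisfies the weak second-order necessary condition with the sigma term. Strict complementarity is not needed, and the randomization may be arbitrarily rare and arbitrarily narrow. If the random matrices have full support, such a limit is a local minimizer under two further conditions: a KKT error bound holds there, and either the constraints are affine or the second-order form is not identically zero on the lineality space of the critical cone.

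## 1. Introduction

This paper concerns the nonlinear semidefinite program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in\mathcal S_+, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathcal S$. Here $\mathcal S$ is the space of symmetric matrices with a fixed block diagonal structure, and $\mathcal S_+$ is its positive semidefinite cone. Blocks of order one give nonlinear programming.

Fares et al. (2002) [1] applied sequential semidefinite programming to robust control, and Correa and Ramírez (2004) [2] globalized it by a line search on the Han penalty function. Wang et al. (2008) [3] brought the sigma term into the analysis. Under nondegeneracy and the strong second-order sufficient condition, they showed that the local method converges quadratically and that the penalty function is exact. Their conclusion for the line search method [3, Theorem 3.8] is nevertheless of first order. That method uses arbitrary bounded positive definite matrices, and its limit may be a saddle point. We ask whether the freedom in these matrices is enough to make a second-order condition with the sigma term a *conclusion* of the global theory.

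For smooth problems, Pemantle (1990) [4] and Lee et al. (2016) [5] proved that noise or a random starting point prevents convergence to strict saddles. Muşat and Boumal [6] treated a modified Armijo search. Davis and Drusvyatskiy (2022) [7] and Qiu et al. (2026) [8] obtained nonsmooth versions for saddles with an active manifold, which for (1.1) corresponds to strict complementarity. The preprint [9] dispenses with strict complementarity for a particular method in sparse optimization. In the other direction, Nouiehed et al. (2018) [10] showed that projected gradient can converge from an open set to a point with feasible negative curvature, and conjectured that perturbing it does not help. Second-order guarantees for (1.1) are known for interior point and penalty methods that use second derivatives [11, 12].

We keep the subproblem, the merit function and the Armijo search of [2, 3]. With a fixed probability we try a random matrix, scaled by a known bound on the second derivatives. All other matrices are arbitrary within fixed spectral bounds, and no second derivative is evaluated. For analytic or semialgebraic data, Theorem 3.11 gives the following, almost surely, whenever an infinite run converges to a nondegenerate feasible point.

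1. The limit satisfies the second-order necessary condition with the sigma term on the lineality space of the critical cone. The random matrices may be confined to an arbitrarily small ball. We assume neither strict complementarity, nor isolatedness, nor a rate of convergence.
2. Suppose that the random matrices have full support. Suppose also that the constraints are affine or that the second-order form is not identically zero on that lineality space. Then the no-gap necessary condition holds on the whole critical cone, unless the nonrandom iterations make only sublinear progress.
3. If, in addition, a KKT error bound holds at the limit, then the limit is a local minimizer.

To our knowledge these statements are new. They do not cover runs that hit a KKT point exactly after finitely many iterations. They also give no complexity bound; testing the condition in item 2 is already NP-hard [13].

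The proof uses the value function of the subproblem, as in Bolte and Pauwels (2016) [14]. We compute all limits of the iteration at the scale of its own step; related limits of the sigma term appear in [15]. We then analyze these limits by the dimension reduction argument of Federer [16], which takes the place of the stable manifold theorem.

Section 2 contains the optimality conditions and the basic properties of the subproblem. In Section 3 we state the algorithm, study it near a KKT point, prove the global theorems, and give examples that delimit them.

## 2. Preliminaries

Matrix norms are spectral. The letters $c,C$ denote positive constants that may change from line to line. The following assumption is in force throughout.

**(A)** The functions $f,h,g$ are $C^2$, and there are $\ell_0>0$, $\ell_1\ge0$ such that, for all $x$ and $d$,
$$\|\nabla^2f(x)\|\le\ell_0,\qquad \|h''(x)(d,d)\|+\|g''(x)(d,d)\|\le\ell_1\|d\|^2 .$$

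We put $\ell(\sigma)=\ell_0+\sigma\ell_1$. Two classical results will be used.

**Lemma 2.1** (Łojasiewicz inequality, see [17]). *If $\phi$ is $C^1$ and subanalytic near $z$, then there is $\nu\in[1/2,1)$ such that $\|\nabla\phi(x)\|\ge c|\phi(x)-\phi(z)|^\nu$ near $z$.*

**Lemma 2.2** (Lévy's zero-one law, see [18]). *Let the event $\mathcal E$ be determined by a sequence of independent draws, and let $\mathbb P_k(\mathcal E)$ be its probability when the first $k$ draws are held fixed. Then $\mathbb P_k(\mathcal E)\to1$ almost surely on $\mathcal E$.*

### 2.1. Optimality conditions

Write $G=(h,g)$, $y=(\lambda,\mu)$ and $L(x,y)=f(x)+\langle y,G(x)\rangle$. For $\mu\preceq0$ put $\|y\|_*=\max\{\|\lambda\|,\operatorname{tr}(-\mu)\}$. A point $x$ is a KKT point with multiplier $y$ if

$$\operatorname{res}(x,y):=\|\nabla_xL(x,y)\|+\|h(x)\|+\|g(x)-\Pi_{\mathcal S_+}(g(x)+\mu)\|=0 .$$

A feasible point $\bar x$ is *nondegenerate* if

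$$G'(\bar x)\mathbb R^n+\{0\}\times\operatorname{lin}T_{\mathcal S_+}(g(\bar x))=\mathbb R^m\times\mathcal S. \tag{2.1}$$

Equivalently, $y\mapsto(G'(\bar x)^*y,\,g(\bar x)\mu)$ is injective. If $g(\bar x)$ is diagonal and $\alpha$ indexes its positive entries, then the lineality space in (2.1) is $\{Y:Y_{ik}=0\text{ for all }i,k\notin\alpha\}$.

Let $\bar x$ be a nondegenerate KKT point, let $\bar y$ be its unique multiplier, and put $H=\nabla^2_{xx}L(\bar x,\bar y)$. The critical cone and its lineality space are

$$\begin{aligned}\mathcal C(\bar x)&=\{d:h'(\bar x)d=0,\ g'(\bar x)d\in T_{\mathcal S_+}(g(\bar x)),\ \nabla f(\bar x)^Td=0\},\\ \mathcal T(\bar x)&=\{d:h'(\bar x)d=0,\ g'(\bar x)d\in\operatorname{lin}T_{\mathcal S_+}(g(\bar x))\}.\end{aligned}$$

The second-order form with the sigma term is given by the symmetric matrix $Q$ with

$$d^TQd=d^THd-2\big\langle\bar\mu,(g'(\bar x)d)\,g(\bar x)^\dagger(g'(\bar x)d)\big\rangle .$$

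A local minimizer satisfies

$$d^TQd\ge0\quad\forall d\in\mathcal C(\bar x), \tag{2.2}$$

and strict inequality for $d\ne0$ is equivalent to quadratic growth [19]. Thus (2.2) is the no-gap necessary condition. The *weak* necessary condition is

$$d^TQd\ge0\quad\forall d\in\mathcal T(\bar x). \tag{2.3}$$

**Definition 2.3.** The *error bound* holds at $\bar x$ if, for $(x,y)$ near $(\bar x,\bar y)$, the distance from $x$ to the set of KKT points is at most $C\operatorname{res}(x,y)$.

### 2.2. The subproblem and the penalty function

For $M\succ0$ the subproblem at $x$ is

$$\min_d\ \nabla f(x)^Td+\tfrac12d^TMd\quad\text{s.t.}\quad G(x)+G'(x)d\in\{0\}\times\mathcal S_+ . \tag{2.4}$$

**Lemma 2.4.** *Let $\bar x$ be feasible and nondegenerate, and let $M$ range over a compact set of positive definite matrices. For $x$ near $\bar x$, problem (2.4) has KKT pairs $(d,y)$, and these are uniformly bounded. If $\bar x$ is a KKT point, then the pair $(d,y)(x,M)$ is unique, it equals $(0,\bar y)$ at $x=\bar x$, and*

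$$\|(d,y)(x',M')-(d,y)(x,M)\|\le C\big(\|x'-x\|+\|M'-M\|\,\|d(x,M)\|\big). \tag{2.5}$$

*Proof.* Nondegeneracy implies Robinson's constraint qualification. The first assertion follows from its stability [19] and the strong convexity of (2.4). If $\bar x$ is a KKT point, any limit of KKT pairs as $x\to\bar x$ is a KKT pair of a subproblem at $\bar x$, and hence equals $(0,\bar y)$.

Take two pairs, with slack matrices $X=g(x)+g'(x)d$ and $X'$. Let $\varepsilon$ be the bracket on the right of (2.5), and put $\delta d=d'-d$, $\delta y=y'-y$. Stationarity gives
$$M'\delta d+G'(x)^*\delta y=O(\varepsilon).$$
Monotonicity of the normal cone gives $\langle\delta y,G'(x)\delta d\rangle\ge-C\varepsilon\|\delta y\|$. Hence $\|\delta d\|^2\le C\varepsilon(\|\delta d\|+\|\delta y\|)$.

By complementarity, $X(\mu'-\mu)=(X-X')\mu'$. The injectivity in (2.1) is stable, so $\|\delta y\|\le C(\|\delta d\|+\varepsilon)$. These two estimates give (2.5) and uniqueness. □

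Put $P(a,Y)=\|a\|+\max\{0,-\lambda_{\min}(Y)\}$. For fixed $\sigma$, define the Han penalty function, its convex model and a value function by

$$\begin{gathered}\Theta(x)=\Theta_\sigma(x)=f(x)+\sigma P(G(x)),\\ \psi_x(d)=f(x)+\nabla f(x)^Td+\sigma P(G(x)+G'(x)d),\\ V_M(x)=\min_d\{\psi_x(d)+\tfrac12d^TMd\}\le\Theta(x).\end{gathered}$$

If $d$ attains $V_M(x)$, then testing $d/r$ in $V_{M'}(x)$ shows that

$$\Theta-V_M\le r(\Theta-V_{M'})\qquad\text{whenever } M'\preceq rM,\ r\ge1. \tag{2.6}$$

Fix $\varrho,\beta\in(0,1/2)$. The Armijo search returns $x^+=x+td$, where $t$ is the largest of $1,\beta,\beta^2,\dots$ satisfying

$$\Theta(x+td)\le\Theta(x)+\varrho t\,(\psi_x(d)-\Theta(x)). \tag{2.7}$$

**Lemma 2.5.** *Let $M\succeq m_0I$ with $m_0>0$, and let $(d,y)$ be a KKT pair of (2.4) with $\|y\|_*\le\sigma$. Then $-Md\in\partial\psi_x(d)$, and*
$$\Theta(x)-\Theta(x^+)\ge c\,(\Theta(x)-V_M(x)),\qquad \Theta(x)-V_M(x)\ge\tfrac12d^TMd,$$
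*where $c$ depends only on $m_0,\ell(\sigma),\varrho,\beta$. If $M\succeq\ell(\sigma)I$, then $x^+=x+d$ and $\Theta(x^+)\le V_M(x)$.*

*Proof.* We have $\sigma P\ge\langle y,\cdot\rangle$, with equality at $G(x)+G'(x)d$. Thus $-Md\in\partial\psi_x(d)$. It follows that $d$ attains $V_M(x)$ and that $\psi_x(d)-\Theta(x)\le-d^TMd$. By (A) and convexity,
$$\Theta(x+td)\le\Theta(x)+t(\psi_x(d)-\Theta(x))+\tfrac12\ell(\sigma)t^2\|d\|^2\qquad(0\le t\le1).$$
So (2.7) holds whenever $t\ell(\sigma)\|d\|^2\le d^TMd$, and all assertions follow. □

## 3. Convergence analysis of the randomized SQP-type method

Let $b_k,R_k$ $(k\ge0)$ be independent random variables. Each $b_k$ equals $1$ with probability $\pi\in(0,1)$ and equals $0$ otherwise. The $R_k$ are copies of a random symmetric matrix $R\succeq I$ such that $\mathbb E\|R\|<\infty$ and the support of $R$ has nonempty interior. For instance, $R$ may be uniform on $\{I\preceq R\preceq(1+\varepsilon)I\}$.

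We say that $R$ has *full support* if its support is $\{R\succeq I\}$. An example is $R=I+\varepsilon ZZ^T$ with a standard Gaussian $n\times n$ matrix $Z$.

Fix $0<m_0\le m_1$ with $m_0\le\ell_0$. A *rule* is a sequence of matrices $m_0I\preceq B_k\preceq m_1I$, where $B_k$ is a Borel function of the draws made before iteration $k$. Safeguarded quasi-Newton updates are rules. All selections below are made measurably.

**Algorithm 3.1**

*Step 1.* Choose $x^0$, $\bar\sigma>0$ and a rule. Set $\sigma_0=\bar\sigma$ and $k=0$.

*Step 2 (random iteration).* If $b_k=1$ and (2.4) at $x^k$ with $M=\ell(\sigma_k)R_k$ has a KKT pair $(d^k,y^k)$ with $\|y^k\|_*\le\sigma_k$, set $\sigma_{k+1}=\sigma_k$ and go to Step 4.

*Step 3 (ordinary iteration).* Compute a KKT pair $(d^k,y^k)$ of (2.4) at $x^k$ with $M=B_k$; stop if there is none. If $\sigma_k\ge\|y^k\|_*+\bar\sigma$, set $\sigma_{k+1}=\sigma_k$. Otherwise set $\sigma_{k+1}=\max\{1.5\sigma_k,\|y^k\|_*+\bar\sigma\}$.

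*Step 4.* If $d^k=0$, stop: $x^k$ is a KKT point.

*Step 5.* Obtain $x^{k+1}$ from (2.7) with $\sigma=\sigma_{k+1}$. Increase $k$ by one and go to Step 2.

### 3.1. Local models

In Sections 3.1 and 3.2 we fix a nondegenerate KKT point $\bar x$ and a number $\sigma>\|\bar y\|_*$. Put $\theta=f(\bar x)$ and $\ell=\ell(\sigma)$.

A *frozen run* is a run of Algorithm 3.1 with $\sigma_k$ held at $\sigma$, followed while it stays in a small ball $U$ around $\bar x$. If it stops at a KKT point, we repeat that point. Constants may depend on $\bar x$ and $\sigma$, but never on the rule.

Choose a closed ball $\mathcal B$ in the support of $\ell R$, with center $\bar M$. Then $\bar M\succ\ell I\succeq H$. We use the inner product
$$(u,w)=u^TWw,\qquad W=\bar M-H,$$
and its norm $|\cdot|$. Define

$$s(x)=|d(x,\bar M)|,\qquad V=V_{\bar M},\qquad\omega=(\Theta-V)^{1/2}.$$

The zeros of $s$ in $U$ are the KKT points, and $V=\Theta=f$ at these points.

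**Lemma 3.2.** *Let $U$ be small, and let $x\mapsto x^+$ be a frozen iteration from $x\in U$ with matrix $M$.*

(a) *Near $\bar x$, the function $s$ is Lipschitz, $s\le C\omega$, and $V$ is $C^1$ with*
$$\nabla V(x)=\big(\nabla^2_{xx}L(x,y(x,\bar M))-\bar M\big)d(x,\bar M). \tag{3.1}$$
*In particular, $cs\le\|\nabla V\|\le Cs$.*

(b) *We have $\omega(x^+)\le C\omega(x)$ and*
$$\|x^+-x\|^2\le C\min\{\Theta(x)-\Theta(x^+),\ \omega(x)^2,\ \|M\|s(x)^2\}.$$

(c) *There is $c_0>0$ such that every ordinary iteration satisfies $\Theta(x^+)\le\Theta(x)-c_0\,\omega(x)^2$.*

(d) *Every random iteration takes the unit step and satisfies $\Theta(x^+)\le V(x)+C\|M-\bar M\|s(x)^2$.*

*Proof.* By Lemma 2.4, the multipliers for $\bar M$ and for every $B_k$ satisfy $\|y\|_*\le\sigma$ on $U$. So Lemma 2.5 applies to $\bar M$ and to all iterations.

The number $V(x)$ is the saddle value of $L(x,y)+\nabla_xL(x,y)^Td+\frac12d^T\bar Md$ over $d$ and over $y$ with $\mu\preceq0$. The saddle point is continuous in $x$. Hence $\nabla V$ is the partial gradient in $x$ at the saddle point, which is (3.1). The rest of (a) follows from Lemmas 2.4 and 2.5.

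Part (c) and the first two bounds on $\|x^+-x\|^2$ follow from Lemma 2.5 and (2.6). With $\bar d=d(x,\bar M)$, monotonicity of $\partial\psi_x$ gives $d^TMd\le d^TM\bar d+d^T\bar M\bar d$. The third bound follows by the Cauchy–Schwarz inequality. By (a),
$$|V(x')-V(x)|\le C(s(x)+\|x'-x\|)\,\|x'-x\|. \tag{3.2}$$
Together with $\Theta(x^+)\le\Theta(x)$, this gives $\omega(x^+)\le C\omega(x)$. For (d), use $\Theta(x^+)\le V_M(x)$ and test $\bar d$ in $V_M(x)$. □

By (b), any fixed number of iterations stays close to $\bar x$ if the starting point is close enough. By Lemma 2.4, draws with $b_k=1$ and $R_k$ in a given bounded set pass the test in Step 2 near $\bar x$. We use both facts without further mention.

The next lemma describes the iteration at small scales. Without strict complementarity, eigenvalues of the slack and of the multiplier can vanish at different rates, so there may be a continuum of different limits.

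**Lemma 3.3.** *Let $x_j\to\bar x$, $0<t_j\to0$ and $s(x_j)\le t_j$. Along a subsequence, $u+d(x_j+t_ju,M)/t_j$ converges, locally uniformly in $u$ and $M\succ0$, to*

$$T_M(u)=\operatorname*{argmin}_{w\in D}\big\{\tfrac12w^TAw+a_0^Tw+u^THw+\tfrac12(w-u)^TM(w-u)\big\}. \tag{3.3}$$

*Here $A\succeq0$, $a_0\in\mathbb R^n$, and $D$ is a translate of a closed convex semialgebraic cone. For every $v\in\mathcal T(\bar x)$,*
$$D+\mathbb Rv=D,\qquad v^T(A+H)v=v^TQv. \tag{3.4}$$
*If $x_j=\bar x$ for all $j$, then $D=\mathcal C(\bar x)$, $A+H=Q$ and $a_0=0$.*

*Proof.* Let $d_j,y_j,X_j$ be the solution, multiplier and slack of (2.4) at $(x_j,\bar M)$. Since $X_j\mu_j=0$, there are block diagonal orthogonal matrices $P_j$ with
$$P_j^TX_jP_j=t_j\operatorname{diag}(\xi^j),\qquad P_j^T\mu_jP_j=-t_j\operatorname{diag}(\zeta^j),$$
where $\xi^j,\zeta^j\ge0$ and $\xi^j_i\zeta^j_i=0$.

After passing to a subsequence and changing the basis, we may assume that $P_j\to I$, that $d_j/t_j\to w_0$, and that all $\xi_i^j,\zeta_i^j$ converge in $[0,\infty]$. Let
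$$I_+=\{i:\xi^j_i\to\infty\},\qquad I_-=\{i:\zeta^j_i\to\infty\},$$
and let $I_0$ contain the other indices. Then $\alpha\subset I_+$. We may also assume that $\zeta^j_k/\xi^j_i\to\gamma_{ik}\in[0,\infty]$ for $i\in I_+$, $k\in I_-$.

Fix $(u,M)$, and let $d,y,X$ belong to the subproblem at $(x_j+t_ju,M)$. By (2.5), the pair $(u+d/t_j,(y-y_j)/t_j)$ is bounded. Let $(w,(\dot\lambda,\dot\mu))$ be a cluster point. Subtracting the two KKT systems gives $h'(\bar x)(w-w_0)=0$ and

$$Hu+M(w-u)-\bar Mw_0+h'(\bar x)^*\dot\lambda+g'(\bar x)^*\dot\mu=0. \tag{3.5}$$

Let $\Xi_j$ and $Z_j$ be the diagonal matrices that retain the entries of $\xi^j$ in $I_+$ and of $\zeta^j$ in $I_-$, respectively. Write
$$P_j^TXP_j/t_j=\Xi_j+Y_j,\qquad P_j^T\mu P_j/t_j=-Z_j+\Gamma_j .$$
Along the subsequence defining the cluster point,
$$Y_j\to Y=Y(w):=E_++g'(\bar x)(w-w_0),\qquad\Gamma_j\to\Gamma=\dot\mu-E_-,$$
where $E_\pm$ are diagonal, supported on $I_0$, and independent of $(u,M)$.

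The equation $X\mu=0$ reads $\Xi_j\Gamma_j-Y_jZ_j+Y_j\Gamma_j=0$. Taking limits entry by entry, we obtain:

- $\Gamma_{ik}=0$ if $i\in I_+$ and $k\notin I_-$;
- $Y_{ik}=0$ if $i\notin I_+$ and $k\in I_-$;
- for $i\in I_+$ and $k\in I_-$, $\Gamma_{ik}=\gamma_{ik}Y_{ik}$ if $\gamma_{ik}<\infty$, and $Y_{ik}=0$ otherwise;
- $Y_{I_0I_0}\succeq0\succeq\Gamma_{I_0I_0}$ and, by the first two items, $Y_{I_0I_0}\Gamma_{I_0I_0}=0$.

Let $\mathcal Y$ be the cone defined by the conditions on $Y$ alone. Put $\Psi(Y)=\sum_{\gamma_{ik}<\infty}\gamma_{ik}Y_{ik}^2$ on $\mathcal Y$, and $\Psi=+\infty$ elsewhere. The list says that $\Gamma\in\partial\Psi(Y)$. Thus (3.5) is a sufficient optimality condition for (3.3), where
$$D=\{w:h'(\bar x)(w-w_0)=0,\ Y(w)\in\mathcal Y\},\qquad w^TAw=2\sum_{\gamma_{ik}<\infty}\gamma_{ik}(g'(\bar x)w)_{ik}^2,$$
and $a_0$ collects the linear terms that do not depend on $(u,M)$. The minimizer is unique, so the whole sequence converges. By (2.5), the convergence is locally uniform.

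For $i\in\alpha$ we have $\gamma_{ik}=-\bar\mu_{kk}/g(\bar x)_{ii}<\infty$. Hence $\mathcal Y$ restricts only entries with both indices outside $\alpha$. By (2.1), there is $w^*$ with $h'(\bar x)(w^*-w_0)=0$ for which all these entries of $Y(w^*)$ vanish. So $D-w^*$ is a cone.

For $v\in\mathcal T(\bar x)$ the same entries of $g'(\bar x)v$ vanish, and (3.4) follows. Finally, if $x_j=\bar x$, then $w_0=0$, $E_\pm=0$, $I_+=\alpha$ and $I_-=\{k:\bar\mu_{kk}<0\}$. This gives the last assertion. □

For such a limit, put $T=T_{\bar M}$, $F(u)=u-Tu$ and

$$\Phi(w)=\tfrac12w^T(A+\bar M)w+a_0^Tw,\qquad \varphi(u)=\max_{w\in D}\{(u,w)-\Phi(w)\},\qquad e=\tfrac12|\cdot|^2-\varphi .$$

In these models, gradients, distances and orthogonality refer to $(\cdot,\cdot)$. The function $\varphi$ is convex, $T=\nabla\varphi$ and $F=\nabla e$. By Lemma 3.3 and (3.1), locally uniformly,

$$\frac{s(x_j+t_ju)}{t_j}\to|F(u)|,\qquad\frac{V(x_j+t_ju)-V(x_j)}{t_j^2}\to e(u)-e(0). \tag{3.6}$$

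**Lemma 3.4.** (a) *There are $u^*,a\in\mathbb R^n$ such that*
$$e(u)=q(u-u^*)+(a,u)+\mathrm{const},\qquad q=\tfrac12|\cdot|^2-\varphi_0,$$
*where $\varphi_0\ge0$ is convex, $C^1$, semialgebraic and positively homogeneous of degree two.*

(b) *If $v\in\mathcal T(\bar x)$ and $v^TQv<0$, then $e$ is strictly concave on every line parallel to $v$. Moreover, there is $v'$ with $T(u+\tau v')=Tu+\tau v$ for all $u$ and $\tau$.*

*Proof.* For (a), substitute $w=w^*+w'$ in the definition of $\varphi$, and take
$$\varphi_0(u)=\max_{w'\in D-w^*}\{(u,w')-\tfrac12w'^T(A+\bar M)w'\}.$$

For (b), (3.4) gives $v^T(A+\bar M)v=|v|^2+v^TQv=\kappa|v|^2$ with $0<\kappa<1$. Testing $w=Tu+(\tau/\kappa)v$ in $\varphi(u+\tau v)$ yields
$$e(u+\tau v)\le e(u)+\tau(F(u),v)-\tfrac12(\kappa^{-1}-1)\tau^2|v|^2 .$$
The normal cones of $D$ are invariant along $v$, so $v'=W^{-1}(A+\bar M)v$ has the stated property. □

### 3.2. Local escape

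Until the end of Proposition 3.8, we assume that (2.3) fails, and we fix $v\in\mathcal T(\bar x)$ with $v^TQv<0$.

Let $\mathcal F$ be the set of fields $F$ obtained with $t_j=s(x_j)>0$. These are the locally uniform limits of $u\mapsto-d(x+s(x)u,\bar M)/s(x)$ as $x\to\bar x$ through non-KKT points. They satisfy $|F(0)|=1$, and the maps $T$ have a common Lipschitz constant $\Lambda$. Hence $\mathcal F$ is compact. If $F(u)\ne0$, then the recentered field
$$F^u(z)=F(u+|F(u)|z)/|F(u)|$$
also belongs to $\mathcal F$, as one sees by replacing $x_j$ with $x_j+t_ju$.

Fix a small $\eta>0$ with $\Lambda\eta\le1/2$. A *move* from $u$ leads to a point $w=Tz$ with $|z-u|\le\eta|F(u)|$. Then $|w-Tu|\le|F(u)|/2$, and convexity of $\varphi$ gives

$$e(w)\le e(u)-\tfrac12|F(u)|^2+\tfrac12|w-Tu|^2\le e(u)-\tfrac14|F(u)|^2. \tag{3.7}$$

Every move is produced by a matrix in the interior of $\mathcal B$. Indeed, the optimality condition of (3.3) shows that $w=T_M(u)$ if $(M-\bar M)(u-w)=W(z-u)$. Since $|u-w|\ge|F(u)|/2$, this equation has a symmetric solution with $\|M-\bar M\|\le C\eta$. We take $\eta$ small accordingly.

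**Lemma 3.5.** *For every $F\in\mathcal F$, the function $|F|$ is unbounded on the set of points reachable from $0$ by finitely many moves.*

*Proof.* Let $\mathcal L(F)$ be the set of vectors $l$ for which there is a vector $Jl$ with $F(u+\tau l)=F(u)+\tau Jl$ for all $u,\tau$. It is a subspace, and $J$ is linear on it.

Suppose that the lemma fails, and choose a counterexample for which $\mathcal L=\mathcal L(F)$ has maximal dimension. Let $\mathcal R$ be the set of reachable points at which $F\ne0$. Thus $|F|$ is bounded on $\mathcal R$. Move the origin to $u^*$, so that $F=F_0+a$, where $F_0=\nabla q$ is Lipschitz and positively homogeneous.

*Claim.* For every $K$ there is an integer $N_K$ with the following property. If $\operatorname{dist}(u,\mathcal L)\ge N_K|F(u)|>0$, then a point with $|F|>K|F(u)|$ is reachable from $u$ in at most $N_K$ moves.

Suppose that the property fails with $N_K=j$ at a point $u_j$, for every $j$. Let $p_j$ be the component of $u_j/|F(u_j)|$ orthogonal to $\mathcal L$. Then $|p_j|\to\infty$ and
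$$F^{u_j}(z)-F^{u_j}(0)=F_0(p_j+z)-F_0(p_j).$$
We may assume that $p_j/|p_j|\to p$ and $F^{u_j}\to F'\in\mathcal F$. For fixed $z$ and $\tau$, homogeneity gives
$$F_0(p_j+z+\tau p)=\Big(1+\frac{\tau}{|p_j|}\Big)F_0(p_j+z)+o(1)=F_0(p_j+z)+\tau F_0(p)+o(1).$$
So $\mathcal L(F')\supset\mathcal L+\mathbb Rp$. By maximality, a finite sequence of moves for $F'$ leads from $0$ to a point with $|F'|>K$. By continuity, the same number of moves does this for $F^{u_j}$ when $j$ is large. Moves commute with recentering, so we have a contradiction. The claim is proved.

Let $Z=\ker J$. For $l\in Z$, the difference $q(u+l)-q(u)$ is independent of $u$, and it equals $q(l)=\frac12(F_0(l),l)=0$. Hence $q$ is invariant along $Z$, the values of $F_0$ are orthogonal to $Z$, and moves commute with translations in $Z$. Since $F_0=J$ on $\mathcal L$,

$$\operatorname{dist}(u,Z)\le C\big(\operatorname{dist}(u,\mathcal L)+|F_0(u)|\big). \tag{3.8}$$

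By Lemma 3.4(b), each line parallel to $v'$ contains at most one $z$ with $F(Tz)=0$. Therefore the closure of $\mathcal R$ is invariant under moves. We distinguish three cases.

*Case 1: the projection $a_Z$ of $a$ onto $Z$ is nonzero.* Then $|F|\ge|a_Z|$ everywhere. The claim with $K=\sup_{\mathcal R}|F|/|a_Z|$, together with (3.8), shows that $\mathcal R$ lies within a bounded distance of $Z$.

The function $\tilde e=e-(a_Z,\cdot)$ is invariant along $Z$. It therefore attains its minimum over the invariant set $\operatorname{cl}(\mathcal R+Z)$, at some point $\hat u$. As in (3.7),
$$\tilde e(Tz)=\tilde e(z-\nabla\tilde e(z))\le\tilde e(z).$$
For $z$ near $\hat u$, the point $Tz$ results from a move from $\hat u$, so $\tilde e(z)\ge\tilde e(Tz)\ge\tilde e(\hat u)$. Thus $\tilde e$ has a local minimizer, contrary to strict concavity along $v$.

*Case 2: $a\perp Z$ and $a\notin J\mathcal L$.* From any $u\in\mathcal R$ we can reach a point $u'\in\mathcal R$ at which $|F|$ is at least half of its supremum over the points reachable from $u$. The claim gives $\operatorname{dist}(u',\mathcal L)<N_2|F(u')|$. Since $F(l)=Jl+a$ on $\mathcal L$, it follows that
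$$|F(u')|\ge c\operatorname{dist}(a,J\mathcal L)>0 .$$
By (3.8), the points $u'$ lie within a bounded distance of $Z$. As $e$ is invariant along $Z$, it is bounded on these points. Now make one move from $u'$ into $\mathcal R$ and repeat the construction. By (3.7), each round lowers $e$ by a fixed amount, which is impossible.

*Case 3: $a\in J\mathcal L$.* After a translation in $\mathcal L$, we have $F=\nabla q$ and $T=\nabla\varphi_0$. Moves now also commute with positive scalings. Put $\rho(u)=2q(u)/|u|^2\le1$. If $u\ne0$ and $Tu=0$, then $\rho(u)=1$. If $Tu\ne0$, then

$$\rho(Tu)\le\rho(u). \tag{3.9}$$

Indeed, for $|u|=1$ and $w=Tu/|Tu|$ we have $\varphi_0(w)\ge\varphi_0(u)+(Tu,w-u)\ge\varphi_0(u)$. This is the monotonicity of the generalized power method [20].

Euler's identity gives $|Tu|\ge(1-\rho(u))|u|$ and $|F(u)|\ge|\rho(u)|\,|u|$. So $q(u)<0$ implies $|F(T^ku)|\to\infty$. Consequently $q\ge0$ on $\mathcal R$, and hence on the invariant cone
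$$\mathcal K=\operatorname{cl}\{tu+l:t>0,\ u\in\mathcal R,\ l\in Z\}.$$
Let $\hat u$ minimize $\rho$ over the unit vectors of $\mathcal K\cap Z^\perp$. Such vectors exist because $\mathcal R\cap Z=\emptyset$.

Suppose that $F(\hat u)\ne0$. For $z\in Z^\perp$ near $\hat u$ we have $Tz\in\mathcal K\cap Z^\perp$, so $\rho(z)\ge\rho(\hat u)\ge0$ by (3.9). Thus $q-\frac12\rho(\hat u)\operatorname{dist}(\cdot,Z)^2$ has a local minimum at $\hat u$. This again contradicts strict concavity along $v$.

Suppose finally that $F(\hat u)=0$. Then $q(\hat u)=0$ and $\hat u\notin\mathcal L$. Put $r=\operatorname{dist}(\hat u,\mathcal L)/2$, and take $u\in\mathcal K$ close to $\hat u$ with $F(u)\ne0$. By (3.7), all points reachable from $u$ satisfy $|F|\le2q(u)^{1/2}$. If $u$ is close enough to $\hat u$, the claim with $K=2$ therefore applies at each such point that lies within distance $r$ of $\hat u$ and has $F\neq0$.

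Apply it repeatedly. Each application at least doubles $|F|$ and displaces the point by at most $C|F|$. The total displacement is thus at most $Cq(u)^{1/2}$, and the points stay within distance $r$ of $\hat u$. So the doubling never ends, contrary to the bound on $|F|$. □

We now return to frozen runs, writing $x^0=x$.

**Lemma 3.6.** *There are $N_0$ and $p_0>0$ such that, from every non-KKT point $x$ near $\bar x$, the following event has probability at least $p_0$: for some $k\le N_0$, the first $k$ iterations are random with matrices in $\mathcal B$, and $s(x^k)\ge2s(x)$.*

*Proof.* Otherwise the assertion fails with $N_0=j$ and $p_0=1/j$ at points $x_j\to\bar x$. Pass to a limit field $F\in\mathcal F$. Lemma 3.5 provides finitely many matrices in the interior of $\mathcal B$ that lead from $0$ to a point with $|F|>3$. By Lemma 3.3 and (3.6), for large $j$, all matrices in fixed small neighborhoods of these lead from $x_j$ to a point with $s\ge2s(x_j)$. The probability of such draws is positive and independent of $j$, a contradiction. □

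The probability $p_0$ may be very small. The next lemma compensates for this: after enough doublings, the growth continues without further steering.

**Lemma 3.7.** *There is $N_1$ such that, for every non-KKT point $x$ near $\bar x$ and every rule, some stopping time $1\le\tau\le N_1$ satisfies*
$$\mathbb E\,s(x^\tau)^2\ge2s(x)^2 .$$

*Proof.* We show that for each such $x$ and each rule there is an integer $K\in[2,N_1]$ with

$$\mathbb P\Big(\max_{k\le N_1}s(x^k)\ge Ks(x)\Big)\ge1/K. \tag{3.10}$$

It then suffices to take the least such $K$ and to stop when $s(x^k)\ge Ks(x)$ or $k=N_1$.

Suppose that (3.10) fails with $N_1=j$, for all $K\in[2,j]$, for some rules and some points $x_j\to\bar x$. We may take $x_j$ so close to $\bar x$ that $j$ iterations stay in $U$. Put $t_j=s(x_j)$ and pass to a limit field $F$. Lemma 2.1 at the zeros of $q$, Euler's identity at the other points of the unit sphere, and homogeneity give $\nu\in[1/2,1)$ with

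$$|\nabla q(z)|\ge c\,|q(z)|^\nu|z|^{1-2\nu}\qquad(z\ne0). \tag{3.11}$$

Let $k_0=2^{i_0}$ be large, and put $r=\lfloor(k_0-1)/N_0\rfloor$. Consider the event that all of the following occur:

- the first iteration is random, with a matrix in $\mathcal B$;
- for some $k<k_0$, we have $s(x^k)\ge2^rt_j$ and $b_k=0$;
- for every $i\ge i_0$, at least $(1-\pi)2^{i-1}$ indices $k\in[2^i,2^{i+1})$ have $b_k=0$.

By $r$ applications of Lemma 3.6 and the strong law of large numbers, its probability is at least $\frac12(1-\pi)p_0^r$ for large $j$. Fix $K\ge2$ with $1/K$ below this number. For each large $j$, some outcome in the event satisfies $s(x^k)<Kt_j$ for all $k\le j$.

For these outcomes, $\omega(x^1)\le Ct_j$ by Lemma 3.2(d) and (3.2). Hence, for each $k\ge1$, the quantities
$$(x^k-x_j)/t_j,\qquad(\Theta(x^1)-\Theta(x^k))/t_j^2$$
are bounded in $j$. Along a diagonal subsequence they converge to limits $u_k$ and $\Sigma_k$, and each $b_k$ is eventually constant. The sequence $\Sigma_k$ is nondecreasing. Lemma 3.2, (3.6) and $V\le\Theta$ give

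$$\begin{gathered}|u_k|\le C+C\sqrt{k\Sigma_k},\qquad e(u_k)\le C-\Sigma_k,\qquad|F(u_k)|\le K,\\ \Sigma_{k+1}-\Sigma_k\ge c|F(u_k)|^2\ \text{ if }b_k=0,\qquad\Sigma_{k_0}\ge c\,4^r.\end{gathered}$$

Here and below, $c$, $C$ and $C_1$ do not depend on $i_0$.

If $C_1$ is large and $\Sigma_k\ge C_1k$, then the first two inequalities and Lemma 3.4(a) give
$$|u_k-u^*|\le C\sqrt{k\Sigma_k},\qquad q(u_k-u^*)\le-\Sigma_k/2 .$$
By (3.11), $|F(u_k)|\ge c\,\Sigma_k^{1/2}k^{1/2-\nu}-|a|$. After enlarging $C_1$, we obtain

$$\Sigma_k\ge C_1k\quad\Longrightarrow\quad|F(u_k)|^2\ge c\,(\Sigma_k/k)\,k^{2-2\nu}. \tag{3.12}$$

For large $i_0$ we have $\Sigma_{k_0}\ge c\,4^r\ge2C_1k_0$. Suppose that $\Sigma_{2^i}\ge C_12^{i+1}$ for some $i\ge i_0$. Then (3.12) applies throughout $[2^i,2^{i+1})$. Summing over the indices with $b_k=0$ gives, again for large $i_0$,
$$\Sigma_{2^{i+1}}\ge\big(1+c\,2^{(2-2\nu)i}\big)\Sigma_{2^i}\ge2\Sigma_{2^i}.$$
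By induction, (3.12) applies to all $k\ge k_0$. So $|F(u_k)|\to\infty$, which contradicts $|F(u_k)|\le K$. □

**Proposition 3.8.** *Suppose that (2.3) fails. Then there are a ball $U_1$ around $\bar x$ and $p>0$ with the following property. Let $\mathcal G$ be the event that the frozen run stays in $U_1$ and converges to a KKT point with value $\theta$. Then $\mathbb P(\mathcal G)\le1-p$ for every non-KKT starting point near $\bar x$ and every rule.*

*Proof.* Choose $U_1$ so that Lemma 3.7 applies on it and $N_1$ iterations from it stay in $U$.

On the event in Lemma 3.6, let $k$ be the first index with $s(x^k)\ge2s(x)$. Then $s(x^{k-1})\le s(x^k)$, so Lemma 3.2(d) and (3.2) give $\omega(x^k)^2\le C_2s(x^k)^2$. At the cost of a factor $p_0$ in $p$, we may therefore assume that
$$\omega(x)^2\le C_2s(x)^2 .$$
Put $\Delta=\Theta(x)-\theta$. Since $\Theta$ decreases along the run, and does so strictly at the first iteration, we may assume that $\Delta>0$.

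Let $z_0=x$. Obtain $z_{i+1}$ by running from $z_i$ up to the stopping time of Lemma 3.7, or put $z_{i+1}=z_i$ if $z_i$ is a KKT point. Let $i_*$ be the first index for which $z_i\notin U_1$ or $c_0\,\omega(z_i)^2>\Delta$. On $\{i_*<\infty\}$, the event $\mathcal G$ fails with conditional probability at least $1-\pi$, by Lemma 3.2(c). In particular, we may assume that $i_*>0$.

Let $i<i_*$. By Lemma 3.2(a) and (b), $\|z_{i+1}-z_i\|$ is at most $s(z_i)$ times a product of $N_1$ independent factors of the form $C(1+\|R_k\|)^{1/2}$. Since $\mathbb E\|R\|<\infty$, (3.2) gives
$$\mathbb E\big[\,|V(z_{i+1})-V(z_i)|\ \big|\ \text{past}\big]\le C_3s(z_i)^2,$$
and we may take $C_3\ge C_2$. By Lemma 3.7, the process
$$S_i=V(z_i)-\theta+C_3s(z_i)^2,$$
stopped at $i_*$, is a submartingale. It starts from $S_0\ge\Delta$.

Lemma 3.2(b) gives $\omega(z_i)^2\le C\Delta$ for $i\le i_*$. Also $V(z_i)\le\theta+\Delta$. So the stopped process is at most $C_4\Delta$. On $\mathcal G\cap\{i_*=\infty\}$ it tends to zero. Fatou's lemma now yields
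$$\Delta\le C_4\Delta\,\big(1-\mathbb P(\mathcal G\cap\{i_*=\infty\})\big).$$
Consequently $1-\mathbb P(\mathcal G)\ge(1-\pi)/C_4$. □

With full support, negative curvature outside the lineality space can also be used.

**Proposition 3.9.** *Suppose that $R$ has full support and that (2.2) fails. For every $K>0$ there is $p>0$ with the following property. Let $x$ be near $\bar x$ with $0<\|x-\bar x\|\le Ks(x)$. Suppose that $x$ is feasible, or that $v^TQv\ne0$ for some $v\in\mathcal T(\bar x)$. Then, with probability at least $p$, the frozen run from $x$ reaches a point with $\Theta<\theta$.*

*Proof.* Otherwise the probability tends to zero along such points $x_j\to\bar x$. Apply Lemma 3.3 to the constant sequence $\bar x$ with $t_j=s(x_j)$. We may assume that $(x_j-\bar x)/t_j\to u_0$, and then $|F(u_0)|=1$. Write $\mathcal C=\mathcal C(\bar x)$. In this model,

$$e(u)=\min_{w\in\mathcal C}\{\tfrac12w^TQw+\tfrac12|w-u|^2\},\qquad e(0)=0, \tag{3.13}$$

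and $w=T_M(u)$ if and only if $(M-H)(u-w)\in Qw+N_{\mathcal C}(w)$.

Call a step from $u$ to $w\in\mathcal C$ *admissible* if some $\xi\in Qw+N_{\mathcal C}(w)$ satisfies $\xi^T(u-w)>|u-w|^2$. In that case $w=T_M(u)$ for
$$M=\bar M+\frac{rr^T}{r^T(u-w)}\succ\ell I,\qquad r=\xi-W(u-w).$$
Consider a $C^1$ arc in $\mathcal C$ along which $w^TQw$ has a negative derivative. Taking $\xi=Qw$ and a fine partition, we can follow it by finitely many admissible steps.

Fix $\hat d\in\mathcal C$ with $\hat d^TQ\hat d<0$. We show that admissible steps lead from $u_0$ to a point of $\mathcal C$ where the form is negative.

First let $u\in\mathcal C$ with $u^TQu>0$. Put $z(\tau)=(1-\tau)u+\tau\hat d$ and $\chi(\tau)=z(\tau)^TQz(\tau)$. The polynomial $\chi$ has exactly one root $\tau_0$ in $(0,1)$, and $\chi'(\tau_0)<0$. For large $\kappa$ we have $\chi'-2\kappa\chi<0$ on $[0,\tau_0]$, and hence slightly beyond $\tau_0$. The arc $\exp(-\kappa\tau)z(\tau)$ then leads from $u$ to a negative value.

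This settles the case $u_0\in\mathcal C$, unless $u_0^TQu_0=0$. In that case, $F(u_0)\ne0$ provides a feasible direction of strict descent, and a short step along it suffices.

Let $u_0\notin\mathcal C$. If there is $v\in\mathcal T(\bar x)$ with $v^TQv\neq0$, choose $\zeta$ in the polar cone of $\mathcal C$ with $\zeta^Tu_0>0$. Then $\zeta\in N_{\mathcal C}(v)$, and large multiples of $\zeta$ make the step from $u_0$ to $v$ admissible. We continue from $v$ as above.

Otherwise the $x_j$ are feasible, so $u_0$ satisfies the linearized constraints at $\bar x$. Since $u_0\notin\mathcal C$, we have $\nabla f(\bar x)^Tu_0>0$. As $\nabla f(\bar x)\in N_{\mathcal C}(\hat d)$, the step from $u_0$ to $\hat d$ is admissible.

In every case, finitely many matrices in the support of $\ell R$ lead to a point with $e<0$. Append one iteration with $\bar M$. By Lemma 3.3, (3.6) and Lemma 3.2(d), for large $j$, all matrices in fixed small neighborhoods of these lead from $x_j$ to a point with $\Theta<\theta$. Such draws have a fixed positive probability, a contradiction. □

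### 3.3. The global convergence

We use the following separation condition, familiar from Luo and Tseng [21].

**(B)** Each nondegenerate KKT point has a neighborhood in which all KKT points have the same objective value.

Under (B), the set $\mathcal V$ of objective values of nondegenerate KKT points is countable.

Condition (B) holds for analytic or semialgebraic data. In that case the graph of $(d,y)(\cdot,\bar M)$ is locally semianalytic, so $V$ is subanalytic near $\bar x$. Lemmas 2.1 and 3.2(a) then give

$$|V(x)-\theta|^\nu\le Cs(x) \tag{3.14}$$

for some $\nu\in[1/2,1)$, and this implies (B).

We first record the counterpart of [3, Theorem 3.8]. Its last assertion adapts the usual Łojasiewicz argument; compare [14].

**Theorem 3.10.** *Assume (A). Almost surely, an infinite run of Algorithm 3.1 is in one of the following situations.*

(i) *The sequence $\sigma_k$ is unbounded. This is impossible if $x^k$ is bounded and all its accumulation points are feasible and nondegenerate.*

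(ii) *We have $\sigma_k=\sigma$ for large $k$, and every accumulation point is a KKT point with a multiplier satisfying $\|\bar y\|_*\le\sigma-\bar\sigma$. If the data are analytic or semialgebraic and some accumulation point is nondegenerate, then the whole sequence converges.*

*Proof.* Only ordinary iterations increase $\sigma_k$. So the second sentence of (i) follows from Lemma 2.4 and compactness. A bounded sequence $\sigma_k$ is eventually constant.

Almost surely, every rational ball that is visited infinitely often is visited infinitely often with $b_k=0$. Hence every accumulation point $\bar x$ is a limit along ordinary iterations. In situation (ii), $\Theta(x^k)$ eventually decreases to $\Theta(\bar x)$, so $d^k\to0$ by Lemma 2.5. Passing to the limit in the KKT system of (2.4) along ordinary iterations proves the first assertion.

Let $\bar x$ be nondegenerate and let (3.14) hold. Put $\Delta=\max\{\Theta-\theta,0\}$ and $\phi=\Delta^{1-\nu}$. Near $\bar x$ we have $\Delta^\nu\le C\omega$.

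By Lemma 3.2(c) and concavity, an ordinary iteration lowers $\phi$ by at least $c\min\{\omega,\phi\}$. No iteration raises $\phi$. By Lemma 3.2(b), a step that keeps $\Theta>\theta$ has length at most $C\min\{\omega,\phi\}$. Each iteration is ordinary with conditional probability at least $1-\pi$. Therefore, in a frozen run from $x$, the expected total length of the steps that keep $\Theta>\theta$ is at most $C\phi(x)$.

By Markov's inequality, the probability of keeping $\Theta>\theta$ and yet leaving $U$ or having infinite length tends to zero as $x\to\bar x$. Now apply Lemma 2.2 to the countably many events
$$\{\sigma_k\text{ is constant for }k\ge k_0,\ \ \Theta(x^k)\to\theta,\ \ x^k\text{ diverges}\},\qquad k_0\in\mathbb N,\ \theta\in\mathcal V.$$
Almost no outcome in these events has a nondegenerate accumulation point, since the conditional probability of the event would tend to zero along a subsequence. □

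We can now prove the main result.

**Theorem 3.11.** *Assume (A) and (B). For every starting point and every rule, the following holds almost surely. If the run of Algorithm 3.1 is infinite and converges to a nondegenerate feasible point $\bar x$, then $\bar x$ is a KKT point, and*

(i) *the weak second-order condition (2.3) holds at $\bar x$.*

*Suppose moreover that $R$ has full support. Suppose also that $h$ and $g$ are affine, or that $v^TQv\ne0$ for some $v\in\mathcal T(\bar x)$. Then*

(ii) *either the no-gap condition (2.2) holds at $\bar x$, or $\|x^{k+1}-x^k\|=o(\|x^k-\bar x\|)$ along the ordinary iterations;*

(iii) *if the error bound holds at $\bar x$, then $\bar x$ is a local minimizer of (1.1).*

*Proof.* For $k_0\in\mathbb N$, $\theta\in\mathcal V$ and a rational ball $O$, let $\mathcal E(k_0,\theta,O)$ be the following event: the run is infinite, it converges to a KKT point with value $\theta$, and $\sigma_k=\sigma_{k_0}$ and $x^k\in O$ for all $k\ge k_0$. These events form a countable family. We discard the null sets on which Lemma 2.2 fails for one of them, or on which Theorem 3.10 fails.

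Take a remaining outcome as in the statement. By Theorem 3.10, $\bar x$ is a KKT point and $\sigma_k$ eventually equals some $\sigma>\|\bar y\|_*$. So the results of Sections 3.1 and 3.2 apply to $\bar x$ and $\sigma$. The outcome belongs to an event $\mathcal E=\mathcal E(k_0,f(\bar x),O)$ with $O\ni\bar x$ as small as we wish, and $\mathbb P_k(\mathcal E)\to1$. Every continuation in $\mathcal E$ is a frozen run. No $x^k$ is a KKT point, because the run is infinite.

(i) If (2.3) fails, take $O\subset U_1$. Proposition 3.8 gives $\mathbb P_k(\mathcal E)\le1-p$ for all large $k$, a contradiction.

(ii) Almost surely, infinitely many draws have $b_k=1$ and $\|R_k\|\le2$, so random iterations occur. If $h$ and $g$ are affine, all iterates after a random iteration are feasible.

Suppose that (2.2) fails. If $\|x^k-\bar x\|\le Ks(x^k)$ for some $K$ and infinitely many $k$, then Proposition 3.9 gives $\mathbb P_k(\mathcal E)\le1-p$ infinitely often. This is impossible, so

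$$s(x^k)=o(\|x^k-\bar x\|). \tag{3.15}$$

Lemma 3.2(b) now gives (ii).

(iii) We have $\operatorname{res}(x,y(x,\bar M))\le Cs(x)$. Thus the error bound, (B) and (3.2) imply that, near $\bar x$,

$$|V(x)-\theta|\le Cs(x)^2. \tag{3.16}$$

Put $\Delta_k=\Theta(x^k)-\theta$. For large $k$ we have $0<\Delta_k\le C\omega(x^k)^2$. So ordinary iterations reduce $\Delta_k$ by a fixed factor. All iterations satisfy $\Delta_{k+1}\le\Delta_k$ and $\|x^{k+1}-x^k\|\le C\Delta_k^{1/2}$.

Consider the event that $b_k=1$, that $\|R_k\|\le2$, and that, for every $i\ge1$, at least $(1-\pi)i/2$ of $b_{k+1},\dots,b_{k+i}$ vanish. It has a positive probability that does not depend on $k$. By the ergodic theorem, it almost surely occurs for infinitely many $k$.

For such large $k$, Lemma 3.2(d) and (3.16) give $\Delta_{k+1}\le Cs(x^k)^2$. Also $\|x^{k+1}-x^k\|\le Cs(x^k)$. Summing the geometric bound on the later steps, we get $\|x^k-\bar x\|\le Cs(x^k)$. This excludes (3.15), so (2.2) holds.

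Suppose that $\bar x$ is not a local minimizer. Then there are feasible points $z_j\to\bar x$ with $V(z_j)\le f(z_j)<\theta$. Put $\phi=\max\{\theta-V,0\}^{1/2}$. By (3.16) and Lemma 3.2(a), there is $c_1>0$ such that $\|\nabla\phi\|\ge2c_1$ near $\bar x$ wherever $\phi>0$.

For small $t$, the maximum of $\phi(x)-c_1\|x-z_j\|$ over $\|x-z_j\|\le t$ is positive and cannot be attained in the interior. Letting $j\to\infty$, we find $x_t$ with
$$\|x_t-\bar x\|=t,\qquad V(x_t)\le\theta-c_1^2t^2 .$$
Now let $t\to0$. By (3.6), the function (3.13) takes a negative value. Hence $w^TQw<0$ for some $w\in\mathcal C(\bar x)$, contrary to (2.2). □

**Corollary 3.12.** *Let $f$ be quadratic. Let the constraints be linear equations and inequalities that define a nonempty polytope, with linearly independent active gradients at each of its points. If $R$ has full support, then Algorithm 3.1 almost surely either stops at a KKT point or converges to a local minimizer.*

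*Proof.* The subproblems have KKT pairs, and $x^k+d^k$ lies in the polytope. So the iterates are bounded. By linear independence and compactness, the multipliers of the ordinary iterations are bounded, and hence so is $\sigma_k$. The error bound holds because the KKT mapping is piecewise affine [22]. Theorems 3.10 and 3.11 now apply. □

### 3.4. Examples

The first example shows that a random starting point cannot replace the random matrices in Theorem 3.11(i), even locally and with short steps.

**Example 3.13.** Let $0<\varepsilon\le1/4$, $\tau=\varepsilon^2/((1+\varepsilon)^2+\varepsilon^2)$ and $\delta=\varepsilon\tau^2/4$. Consider
$$\min\ -\tfrac\varepsilon2x_1^2+\delta(x_2^2-x_2x_3+x_3^2)+\varepsilon x_4(x_1+x_2)\quad\text{s.t.}\quad x_1+\tau x_2\ge0,\quad x_4\ge0 .$$
The origin is a nondegenerate KKT point with zero multiplier. It violates (2.3) along $v=(\tau,-1,0,0)$.

Use $M=I$ at every iteration. Since $\|H\|\le2\varepsilon$, unit steps are accepted, and $x^{k+1}$ is the projection of $(I-H)x^k$ onto the feasible cone.

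If $x^1=(t\tau,-t,1,0)$ with small $t>0$, then
$$x^2=\big((1+\varepsilon)t\tau,\ \delta+O(t),\ 1-2\delta+O(t),\ \varepsilon(1-\tau)t\big).$$
The first entry of $(I-H)x^2$ is $(1+\varepsilon)^2t\tau-\varepsilon^2(1-\tau)t=0$, and its last entry is $-\varepsilon\delta+O(t)<0$. So $x^3$ has the form $(0,a,b,0)$ with $a,b>0$. This form persists, and the iterates converge linearly to the origin.

The starting points that are mapped to positive multiples of such points $x^1$ include an open cone, because $I-H$ is invertible and both constraints are active at $x^1$.

The next example, in the spirit of [10], shows that full support and the error bound cannot be dropped from Theorem 3.11(iii).

**Example 3.14.** Minimize $\phi(x_1)+x_1x_2-x_2^2$ subject to $x_2\ge0$, with $B_k=\ell_0I$. For both choices of $\phi$ below, the origin is a nondegenerate KKT point that violates (2.2). From $(t,0)$, the step is $(-\phi'(t)/M_{11},0)$ as long as $\phi'(t)M_{12}/M_{11}\le t$.

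(a) Let $\phi(t)=t^2/2$, so that the error bound holds. If $R$ stays close to $I$, then every run from $(t,0)$ with $t>0$ converges linearly to the origin.

(b) Let $\phi(t)=t^4$ near zero, and let $R$ have full support. The run stays on the positive axis while $16t_k^4\|R_k\|\le1$. Each ordinary iteration increases $t_k^{-2}$ by at least a constant, no iteration decreases it, and $\|R_k\|=o(k)$ almost surely. So the run converges to the origin with a probability that tends to one as $t_0\downarrow0$.

The remaining hypothesis of Theorem 3.11(iii) cannot be dropped either.

**Example 3.15.** Minimize $-x^2$ subject to $x-x^2\ge0$. The origin is a nondegenerate KKT point that satisfies the error bound and is not a local minimizer. Here $\mathcal T(0)=\{0\}$, and the constraint is not affine. For $x<0$ and every $M>0$, the subproblem gives $x+d=-x^2/(1-2x)\in(x,0)$. The multipliers of the ordinary iterations are bounded, so the step lengths are bounded below. Every run from $x^0<0$ is therefore infinite and converges to the origin.

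## References

[1] B. Fares, D. Noll, and P. Apkarian, "Robust control via sequential semidefinite programming," *SIAM Journal on Control and Optimization*, vol. 40, no. 6, pp. 1791–1820, 2002.

[2] R. Correa and H. Ramírez, "A global algorithm for nonlinear semidefinite programming," *SIAM Journal on Optimization*, vol. 15, no. 1, pp. 303–318, 2004.

[3] Y. Wang, S. Zhang, and L. Zhang, "A note on convergence analysis of an SQP-type method for nonlinear semidefinite programming," *Journal of Inequalities and Applications*, 2008.

[4] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, pp. 698–712, 1990.

[5] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Conference on Learning Theory*, 2016.

[6] A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too," arXiv:2507.13804.

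[7] D. Davis and D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," *Foundations of Computational Mathematics*, vol. 22, pp. 561–606, 2022.

[8] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov-Perron framework," arXiv:2608.03001.

[9] "Strict saddle avoidance and escape times in sparse optimization without strict complementarity," arXiv:2612.49702.

[10] M. Nouiehed, J. D. Lee, and M. Razaviyayn, "Convergence to second-order stationarity for constrained non-convex optimization," arXiv:1810.02024.

[11] S. Arahata, T. Okuno, and A. Takeda, "Complexity analysis of interior-point methods for second-order stationary points of nonlinear semidefinite optimization problems," arXiv:2103.14320.

[12] H. Li, Y. Yamakawa, and E. H. Fukuda, "Second-order sequential optimality conditions for nonlinear semidefinite optimization problems," arXiv:2507.21495.

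[13] K. G. Murty and S. N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Mathematical Programming*, vol. 39, pp. 117–129, 1987.

[14] J. Bolte and E. Pauwels, "Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs," *Mathematics of Operations Research*, vol. 41, pp. 442–465, 2016.

[15] S. Wang, C. Ding, Y. Zhang, and X. Zhao, "Strong variational sufficiency for nonlinear semidefinite programming and its implications," arXiv:2210.04448.

[16] H. Federer, "The singular sets of area minimizing rectifiable currents with codimension one and of area minimizing flat chains modulo two with arbitrary codimension," *Bulletin of the American Mathematical Society*, vol. 76, pp. 767–771, 1970.

[17] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Annales de l'Institut Fourier*, vol. 48, pp. 769–783, 1998.

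[18] R. Durrett, *Probability: Theory and Examples*, 5th edition, Cambridge University Press, 2019.

[19] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[20] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre, "Generalized power method for sparse principal component analysis," *Journal of Machine Learning Research*, vol. 11, pp. 517–553, 2010.

[21] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach," *Annals of Operations Research*, vol. 46, pp. 157–178, 1993.

[22] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, pp. 206–214, 1981.
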